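# HALF A DERIVATIVE PER DIRECTION: THE LIMITS OF ANISOTROPIC PERTURBATION IN DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data on a $d$-dimensional manifold in $\mathbb R^D$ acquire an ambient density once Gaussian noise is added in only $D-d$ directions, and this device is used to regularize the score of a diffusion model. We ask how much regularity a degenerate Gaussian perturbation can supply when its directions, variances and rank are all free. On a closed manifold, noise of rank $D-d+\ell<D$ never produces a law with $\ell/2$ square-integrable derivatives, however smooth the data and the noise field are. Suitably randomized fields attain every smaller order. Each extra direction is therefore worth half a derivative, except the last, which gives infinitely many. A bounded score requires at least three extra directions, and a Lipschitz score at least five. For transverse fields, a bounded mean-square score is impossible when $\ell=0$, exceptional when $\ell\le2$, attainable when $\ell=3$, and typical when $\ell\ge4$.

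## 1 INTRODUCTION

When data lie on a submanifold, the score of a diffusion model diverges as the diffusion time tends to zero (Pidstrigach, 2022). One remedy is to add Gaussian noise along the normal spaces, learn the thickened law, and project the generated samples back (Horvat & Pfister, 2023; Liu et al., 2025; Keegan & Ruthotto, 2026). Anonymous (2026) proves that this procedure is nearly minimax optimal under Hölder integral probability metrics.

That analysis does not need the exact normal spaces: it admits any regular field of $(D-d)$-planes close to them. Its molecular experiment also chooses the rank of the noise from a working dimension, which may be below the true one, and it leaves more general perturbations open. If the manifold is flat, $D-d$ noise directions already turn a smooth intrinsic density into a smooth ambient one. This suggests the question: *On a closed manifold, how smooth can an anisotropic Gaussian perturbation make the data, and how many noise directions does a regular score require?*

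The answer depends only on the number $\ell$ of noise directions beyond the codimension. The obstruction has a simple source. Each data point spreads its mass over an affine plane. Seen from a fixed point, one of these planes is farthest away, and since the manifold has no boundary, many others are almost as far. We build an oscillating test function, concentrated near the sphere tangent to the farthest plane, whose integral over every noise plane is nonnegative up to a negligible error. No choice of field or density can then cancel the contribution of the farthest planes.

Our contributions are the following.

- We prove that every perturbation of rank $D-d+\ell<D$ gives a law outside $H^{\ell/2}_{\rm loc}$, with Hölder regularity at most $(\ell-1)/2$. No genericity or transversality is assumed.
- We show that the Sobolev exponent $\ell/2$ is sharp on every closed manifold and for every such rank.
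- We deduce lower bounds on the growth of the score. We also show that three extra directions are the threshold at which a bounded mean-square score stops being exceptional.

**Related Work.** Keegan & Ruthotto (2026) show that normal noise gives full-dimensional support, bound the error after projection, and list bounded scores among the benefits. Liu et al. (2025) expand the perturbed score near the manifold. Brosse & Dalalyan (2026) give boundary-layer expansions for isotropic smoothing. The obstruction studied here is global and is not visible in such local expansions. It bears on sampling guarantees that assume a Lipschitz score (Chen et al., 2023) or finite Fisher information (Conforti et al., 2023).

There are well-developed methods for proving that an image measure is regular. They include averaging over projections (Kaufman, 1968; Peres & Schlag, 2000), Malliavin's integration by parts (Nualart, 2006), and estimates for polynomial images (Bogachev et al., 2018). Our positive results adapt the first two. The main new result goes in the opposite direction and holds for every field. Its proof uses spherical averages, as in the study of distance sets (Mattila, 2015). It is also related in spirit to the principle that the edge of a support carries a singularity (Hörmander, 1990, Section 8.5).

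## 2 PRELIMINARIES

We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\|\nu\|_{H^s}^2=\int|\hat\nu(\omega)|^2\langle\omega\rangle^{2s}d\omega$. A measure is in $H^s_{\rm loc}$ if its product with every smooth compactly supported function is in $H^s$. Hölder spaces are denoted by $C^s$ and Hausdorff measures by $\mathcal H^s$.

### 2.1 Geometric and distributional setup

**Assumption 2.1.** *The manifold $\mathcal M\subset\mathbb R^D$ is smooth, compact, connected and without boundary, of dimension $1\le d<D$. The data law is $p_*=f\,d\mathrm{vol}_{\mathcal M}$, with $f$ smooth and positive.*

This assumption is in force throughout. After rescaling, $\mathcal M$ lies in the closed unit ball.

### 2.2 Anisotropic perturbations

**Definition 2.2.** *A perturbation field of excess $\ell\in\{0,\dots,d\}$ is a smooth map $\Sigma$ from $\mathcal M$ to the positive semidefinite $D\times D$ matrices of rank*
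$$k=D-d+\ell .$$
*It is transverse if $T_z\mathcal M+\operatorname{ran}\Sigma(z)=\mathbb R^D$ for all $z$.*

Let $Q_N(z)$ be the orthogonal projection onto $\operatorname{ran}\Sigma(z)$, and put $Q_T=I-Q_N$. The perturbed observation is
$$X_0=Z+V,\qquad Z\sim p_*,\qquad V\mid Z\sim\mathcal N(0,\Sigma(Z)).$$
Its law is $\mu$, and its density, when there is one, is $q$. Equivalently, $\mu$ is the image of the law of $(Z,V)$ under the proper map
$$\Phi:\mathcal V=\{(z,v):z\in\mathcal M,\ v\in\operatorname{ran}\Sigma(z)\}\to\mathbb R^D,\qquad\Phi(z,v)=z+v.$$
The manifold $\mathcal V$ has dimension $k+d=D+\ell$.

The fields $\eta^2Q_N$ of Anonymous (2026) are transverse with $\ell=0$. Among transverse fields, only those with $\ell=0$ make $\Phi$ invertible near $v=0$, so that small noise can be undone exactly. At the other extreme, $\ell=d$ gives a smooth positive density. From now on, $0\le\ell<d$.

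### 2.3 The forward process and its score

The Ornstein–Uhlenbeck marginals are $X_t=m_tX_0+\sigma_t\xi$, where $\xi\sim\mathcal N(0,I)$, $m_t^2+\sigma_t^2=1$, and $\sigma_t\to0$ as $t\to0$. If $q_\sigma$ is the density of $\mu*\mathcal N(0,\sigma^2I)$, the score of $X_t$ is
$$s_t(x)=m_t^{-1}\nabla\log q_\sigma(x/m_t),\qquad\sigma=\sigma_t/m_t.$$
We therefore state pointwise results for $q_\sigma$.

The Fisher information is $\mathcal I(\mu)=4\int|\nabla\sqrt q|^2$, taken to be infinite unless $q$ exists and $\sqrt q\in H^1$. It is lower semicontinuous and decreases under convolution. Hence
$$\sup_{0<t\le1}\mathbb E|s_t(X_t)|^2<\infty\quad\Longleftrightarrow\quad\mathcal I(\mu)<\infty. \tag{1}$$

## 3 MAIN RESULTS

### 3.1 Regularity of the perturbed law

**Theorem 3.1 (Regularity ceiling).** *For every perturbation field of excess $\ell<d$:*

1. *$\mu\notin H^{\ell/2}_{\rm loc}(\mathbb R^D)$.*
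2. *There is a point $x_*\in\operatorname{supp}\mu$ such that, if $\mu$ has a $C^s$ density near $x_*$ with $s>0$, then $s\le(\ell-1)/2$.*

In particular, noise of rank $D-d$ never gives a square-integrable density, whichever directions are used.

To show sharpness, we deform a field within a finite-dimensional family. For a tuple $a=(A_0,\dots,A_D)$ of $D\times D$ matrices, put
$$A(z)=A_0+\sum_{i=1}^Dz_iA_i,\qquad\Sigma_a(z)=(I+A(z))\,\Sigma(z)\,(I+A(z))^\top. \tag{2}$$
For small $a$, this is a field of the same excess. Let $\mu_a$ be its perturbed law.

**Theorem 3.2 (The Sobolev ceiling is sharp).**

1. *Let $\eta>0$. For almost every orthogonal projection $P$ of rank $k$, the constant field $\eta^2P$ gives $\mu\in H^s$ for all $s<\ell/2$.*
2. *If $\Sigma$ is transverse, then for almost every sufficiently small $a$, we have $\mu_a\in H^s$ for all $s<\ell/2$.*

The two theorems are proved in Appendices A and B. Together they give, for every $\mathcal M$ and $f$,
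$$\{s:\ \mu\in H^s\text{ for some field of excess }\ell\}=(-\infty,\ell/2).$$

### 3.2 Regularity of the score

**Corollary 3.3 (Pointwise growth).** *Fix a field of excess $\ell<d$, and let $B$ be any ball centered at $x_*$. As $\sigma\to0$:*

1. *If $\ell\le2$, then $\sup_B|\nabla\log q_\sigma|\to\infty$.*
2. *If $\ell\le4$, then $\sup_B\|\nabla^2\log q_\sigma\|\to\infty$.*
3. *If $\sup_B|\nabla\log q_\sigma|=O(\sigma^{-b})$ with $b>0$, then $b\ge\min\{1,(3-\ell)/2\}$.*

Anonymous (2026) clips the score network at order $\sigma_t^{-1}$, up to a logarithm. At a fixed noise level with $\ell\le1$, no smaller power of $\sigma_t^{-1}$ bounds the true score near $x_*$.

A score can be unbounded and still have bounded mean square. Let $\mathcal S_\ell$ be the set of transverse fields of excess $\ell$, with the $C^\infty$ topology. It is nonempty exactly when $T\mathcal M$ has a subbundle of rank $\ell$. Let $\mathcal G_\ell\subset\mathcal S_\ell$ consist of the fields for which the conditions in (1) hold.

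**Theorem 3.4 (Mean-square score).** *Suppose that $\ell<d$ and $\mathcal S_\ell\ne\emptyset$.*

1. *If $\ell=0$, then $\mathcal G_\ell$ is empty.*
2. *If $\ell\in\{1,2\}$, then $\mathcal G_\ell$ is nowhere dense.*
3. *If $\ell=3$, then $\mathcal G_\ell$ is dense in a nonempty open set.*
4. *If $\ell\ge4$, then $\mathcal G_\ell$ is dense. In fact, for every $\Sigma\in\mathcal S_\ell$, it contains $\Sigma_a$ for almost every small $a$.*

The proof is in Appendix C.

**Remark 3.5.** The proof of Theorem 3.1 uses less than we have assumed. It needs $\mathcal M$ and $Q_N$ to be $C^2$, and $f$ to be bounded below. The noise densities on the planes need only have uniformly bounded derivatives of each order and be uniformly positive on bounded sets. The theorem therefore covers the model of Anonymous (2026) for $\beta\ge3$, as well as many non-Gaussian noises.

**Remark 3.6.** Our results hold at a fixed noise level. For a transverse field $\eta^2Q_N$, the singularity is produced by noise vectors of length bounded away from zero, so its weight is at most of order $e^{-c/\eta^2}$. The rates of Anonymous (2026), where $\eta$ decreases polynomially in the sample size, are unaffected. The experiments there and in Liu et al. (2025) use a fixed level.

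## 4 EXAMPLES

**The circle.** For uniform data on $S^1\subset\mathbb R^2$ and normal noise of variance $\eta^2$,
$$q(x)\propto|x|^{-1}\cosh(|x|/\eta^2)\,e^{-|x|^2/2\eta^2}.$$
Here $\ell=0$, and $\int q^2$ diverges logarithmically.

**An exceptional field with $\ell=2$.** Take uniform data on $S^3\subset\mathbb C^2$, with noise of variance $\eta^2$ in the real hyperplane $(iz)^\perp$. By unitary invariance $\mu$ is radial, and $|X_0|$ is the norm of a three-dimensional Gaussian whose mean has length one. Hence
$$q(x)\propto|x|^{-2}\sinh(|x|/\eta^2)\,e^{-|x|^2/2\eta^2}.$$
Near the origin $q\asymp|x|^{-1}$. Thus $\int|\nabla q|^2$ diverges logarithmically, as Theorem 3.1 requires, while $\int|\nabla q|^2/q$ converges. So "nowhere dense" cannot be replaced by "empty" for $\ell=2$.

**One noise-free direction.** Let $\Sigma=\eta^2(I-ee^\top)$, where $|e|=1$ and $\langle e,\cdot\rangle$ is a Morse function on $\mathcal M$. Then $\ell=d-1$. For $\omega=\lambda e+\omega'$ with $\omega'\perp e$, stationary phase gives
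$$|\hat\mu(\omega)|\le C\langle\lambda\rangle^{-d/2}\langle\omega'\rangle^Ce^{-\eta^2|\omega'|^2/2}.$$
Therefore $q\in C^s$ for all $0<s<d/2-1=(\ell-1)/2$, so the Hölder ceiling is sharp for this rank.

## 5 DISCUSSION AND FUTURE WORK

On a closed manifold, the two aims of Gaussian anisotropic perturbation conflict. Undoing small noise exactly requires $\ell=0$, while a bounded score requires $\ell\ge3$. A better estimate of the normal spaces does not help. For $\ell=0$, one can avoid the obstruction by using a smooth noise density supported in a sufficiently thin tube.

Three questions remain open. We do not know whether $\mathcal G_1$ is always empty. We have shown that the Hölder ceiling is sharp only for $k=D-1$. Finally, we prove that three and five extra directions are necessary for a bounded and a Lipschitz score respectively, but not that they suffice.

## REFERENCES

Anonymous. Geometry-aware diffusion through anisotropic perturbations. Under review at ICLR 2027, 2026.

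V. I. Bogachev, E. D. Kosov, and G. I. Zelenov. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Transactions of the AMS*, 370, 2018.

N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

G. Conforti, A. Durmus, and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240, 2023.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

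C. Horvat and J.-P. Pfister. Density estimation on low-dimensional manifolds: an inflation-deflation approach. *JMLR*, 24, 2023.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

K. Keegan and L. Ruthotto. Manifold-aware perturbations for constrained generative modeling. arXiv:2601.23151, 2026.

Z. Liu, W. Zhang, and T. Li. Improving the Euclidean diffusion generation of manifold data by mitigating score function singularity. arXiv:2505.09922, 2025.

P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2nd edition, 2006.

Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, 102, 2000.

J. Pidstrigach. Score-based generative models detect manifolds. *NeurIPS*, 2022.

## APPENDIX

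**Overview.** Section A constructs the test function and proves Theorem 3.1 and Corollary 3.3. Section B proves Theorem 3.2 by averaging over fields. Section C proves the four parts of Theorem 3.4. Positive constants $c,C$ may depend on $\mathcal M$, $f$, $\Sigma$ and fixed exponents.

## A PROOF OF THEOREM 3.1

### A.1 The farthest noise plane

Let $L_z=z+\operatorname{ran}\Sigma(z)$. Since $k<D$, we may fix $z_0\in\mathcal M$ and a unit vector $e\perp\operatorname{ran}\Sigma(z_0)$. Put $Y=B(z_0+2e,1)$. For $y\in Y$, define
$$x_z=y-Q_T(z)(y-z),\qquad F_y(z)=\tfrac12|y-x_z|^2,\qquad H(y)=\max_{z\in\mathcal M}F_y(z).$$
Thus $x_z$ is the point of $L_z$ nearest to $y$. Let $z_*$ be a maximizer and put $x_*=x_{z_*}$.

**Lemma A.1.** *Uniformly over $y\in Y$:*

*(i) We have $1/2\le H(y)\le25/2$, $|x_*|\le9$, and $|x_z-z|\le5$ for all $z$.*

*(ii) For $0<h\le1$,*
$$p_*\{z:F_y(z)\ge H(y)-h,\ |x_z-x_*|\le\sqrt h\}\ge ch^{d/2}.$$

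*(iii) The nonzero vector $x_*-y$ is orthogonal to the image of $d\Phi$ at $(z_*,x_*-z_*)$.*

*Proof.* Part (i) follows from $|y|\le4$, $|z|\le1$ and $\operatorname{dist}(y,L_{z_0})\ge1$.

Since $\mathcal M$ has no boundary, $dF_y(z_*)=0$. The functions $F_y$ are bounded in $C^2$, and the maps $z\mapsto x_z$ are uniformly Lipschitz. The set in (ii) therefore contains a ball of radius $c\sqrt h$ in $\mathcal M$.

For (iii), consider $\frac12|\Phi-y|^2$ on $\mathcal V$. Its derivative along the fiber vanishes at every point $(z,x_z-z)$. Its derivative along the section formed by these points is $dF_y$, which vanishes at $z_*$. □

### A.2 A test function with positive plane integrals

Fix an integer $N\ge2D$ and put $n=2N$. Let $G(u)=e^{-(u-u_0)^2/2}$. Then $G^{(j)}(u)/G(u)$ is a monic polynomial of degree $j$ in $u_0-u$. We choose $u_0$ so large that
$$0<G^{(j)}(u)\le G^{(n)}(u)\qquad\text{for }u\le0,\ 0\le j\le n. \tag{A.1}$$
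Using the principal branch of the power, define
$$\Psi_0(u)=\frac1{2\pi}\int_{\mathbb R}\hat G(\tau)(i\tau)^N\Big(\frac{-i\tau}{2\pi}\Big)^{k/2}e^{i\tau u}\,d\tau,\qquad\Psi=\Psi_0^{(N)}.$$
Both functions are real. Their Fourier transforms have $N$ integrable derivatives, so
$$|\Psi_0(u)|+|\Psi(u)|\le C\langle u\rangle^{-N}. \tag{A.2}$$

For $\phi\in C_c^\infty(\mathbb R^k)$ and $\tau\ne0$, the Fresnel formula (Hörmander, 1990, Section 7.6) reads
$$\Big(\frac{-i\tau}{2\pi}\Big)^{k/2}\int e^{i\tau|v|^2/2}\phi(v)\,dv=(2\pi)^{-k}\int e^{-i|\omega|^2/2\tau}\hat\phi(\omega)\,d\omega.$$
Expand the exponential on the right to order $n-1$. The remainder is at most $C|\omega|^{2n}|\tau|^{-n}$. Multiply by $(2\pi)^{-1}\hat G(\tau)(i\tau)^ne^{i\tau u}$ and integrate in $\tau$. Uniformly in $u$, this gives
$$\int\Psi\big(u+\tfrac12|v|^2\big)\phi(v)\,dv=\sum_{j<n}\frac{(-1)^j}{2^jj!}\,\Delta^j\phi(0)\,G^{(n-j)}(u)+O\Big(\int|\omega|^{2n}|\hat\phi(\omega)|\,d\omega\Big). \tag{A.3}$$

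Fix a smooth $\chi_0:\mathbb R^D\to[0,1]$ that equals one on $B(0,1)$ and is supported in $B(0,2)$.

**Lemma A.2.** *Let $y\in Y$, $0<h\le1$ and $R\in[H(y),H(y)+h]$. Suppose that $B(x_*,\sqrt h)\subset B(\bar x,\rho)$ with $\rho\le11$, and put $\chi(x)=\chi_0((x-\bar x)/\rho)^{2n}$. Then*
$$\int\chi(x)\,\Psi\Big(\frac{|x-y|^2/2-R}{h}\Big)d\mu(x)\ \ge\ h^{k/2}\big\{ch^{d/2}-C(h/\rho^2)^n\big\}, \tag{A.4}$$
*where $c,C$ do not depend on $y,h,R,\bar x,\rho$.*

*Proof.* Condition on $Z=z$, and let $w_z$ be the density of $X_0$ on $L_z$. Identify $\operatorname{ran}\Sigma(z)$ isometrically with $\mathbb R^k$ and write $x=x_z+\sqrt h\,v$. By Pythagoras, the conditional integral is
$$h^{k/2}\int\Psi\big(u_z+\tfrac12|v|^2\big)\phi_z(v)\,dv,$$
where
$$u_z=\frac{F_y(z)-R}{h},\qquad\phi_z(v)=(\chi w_z)(x_z+\sqrt h\,v).$$
Because $R\ge H(y)$, we have $u_z\le0$ for every $z$, so (A.1) applies.

Put $\delta=h/\rho^2$ and $b=\chi_0((x_z-\bar x)/\rho)$. The derivatives of $w_z$ of each order are uniformly bounded, and $w_z(x_z)\ge c$ by Lemma A.1(i). Hence
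$$\phi_z(0)\ge cb^{2n},\qquad|\Delta^j\phi_z(0)|\le C\delta^jb^{2n-2j}\quad(1\le j<n).$$
The function $\phi_z(\cdot/\sqrt\delta)$ is supported in a ball of radius two and has uniformly bounded derivatives. The remainder in (A.3) is therefore $O(\delta^n)$.

Young's inequality gives $\delta^jb^{2n-2j}\le\epsilon b^{2n}+C_\epsilon\delta^n$. Taking $\epsilon$ small, we conclude from (A.1) and (A.3) that
$$\int\Psi\big(u_z+\tfrac12|v|^2\big)\phi_z(v)\,dv\ \ge\ c\,b^{2n}G^{(n)}(u_z)-C\delta^n.$$
The first term on the right is nonnegative for all $z$. On the set in Lemma A.1(ii), we have $b=1$ and $u_z\in[-2,0]$, so that term is bounded below by a positive constant. Integrating over $z$ proves (A.4). □

### A.3 The Sobolev bound

Take $N=2D$, $\bar x=0$ and $\rho=11$, and put $\nu=\chi\mu$. Suppose for a contradiction that $\nu\in H^{\ell/2}$.

Choose $\kappa\in C_c^\infty(0,\infty)$ equal to one on $[1/4,15]$. For $R\in[1/2,14]$, put
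$$K_R(x)=\kappa(|x|^2/2)\,\Psi\Big(\frac{|x|^2/2-R}{h}\Big).$$
By (A.2), the factor $\kappa$ changes this function by $O(h^N)$ uniformly. Since $N>(k+d)/2$, Lemma A.2 gives, for small $h$,
$$(\nu*K_R)(y)\ge ch^{(k+d)/2}\qquad\text{for }y\in Y,\ R\in[H(y),H(y)+h].$$
Squaring and integrating over these pairs $(y,R)$ yields
$$\int_{1/2}^{14}\|\nu*K_R\|_{L^2}^2\,dR\ge ch^{k+d+1}. \tag{A.5}$$

In polar coordinates,
$$\hat K_R(\omega)=\int\Psi\Big(\frac{r-R}{h}\Big)J(r,\omega)\,dr,\qquad J(r,\omega)=\kappa(r)(2r)^{\frac{D-2}2}\int_{S^{D-1}}e^{-i\sqrt{2r}\langle\omega,\theta\rangle}d\theta.$$
The Fourier transform of spherical measure, and each of its derivatives, is $O(\langle\omega\rangle^{-(D-1)/2})$ (Hörmander, 1990, Section 7.7). Thus $|\partial_r^jJ|\le C_j\langle\omega\rangle^{j-(D-1)/2}$.

Bound $\hat K_R$ directly when $h\langle\omega\rangle\ge1$. Otherwise integrate by parts $N$ times, using $\Psi=\Psi_0^{(N)}$. With (A.2), this gives
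$$|\hat K_R(\omega)|\le Ch\langle\omega\rangle^{-\frac{D-1}2}\min\{1,h\langle\omega\rangle\}^N\le Ch^{\frac{D+1}2}\min\{1,h\langle\omega\rangle\}^D.$$
Since $k+d=D+\ell$, Plancherel's theorem and (A.5) imply
$$\int|\hat\nu(\omega)|^2\,h^{-\ell}\min\{1,h\langle\omega\rangle\}^{2D}\,d\omega\ge c$$
for all small $h$. The integrand is at most $|\hat\nu|^2\langle\omega\rangle^\ell$ and tends to zero pointwise as $h\to0$. This contradicts dominated convergence and proves part 1.

### A.4 The Hölder bound

Fix one $y\in Y$. The corresponding point $x_*$ lies in $\Phi(\mathcal V)=\operatorname{supp}\mu$. Suppose that $q\in C^s$ near $x_*$. It suffices to treat noninteger $s$.

Fix $0<\epsilon<1$ and take
$$N\ge\max\{2D,2s,d/\epsilon\},\qquad\bar x=x_*,\qquad\rho=h^{(1-\epsilon)/2},\qquad R=H(y).$$
For small $h$, the left side $\Lambda$ of (A.4) is at least $ch^{(k+d)/2}$.

Mollifying with a kernel that has enough vanishing moments gives a smooth $q^h$ such that, near $x_*$,
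$$|q-q^h|\le Ch^s,\qquad|\nabla^jq^h|\le C(1+h^{s-j})\quad(0\le j\le N).$$
Use polar coordinates centered at $y$. Since $|x_*-y|\ge1$, the support of $\chi$ subtends a solid angle $O(\rho^{D-1})$. By (A.2), the contribution of $q-q^h$ to $\Lambda$ is $O(h^{1+s}\rho^{D-1})$.

For $q^h$, integrate by parts $N$ times in $r=|x-y|^2/2$. Its contribution is at most
$$Ch\rho^{D-1}\sum_{j=0}^Nh^N\rho^{-(N-j)}(1+h^{s-j})\le Ch\rho^{D-1}\big\{(h/\rho)^N+h^s\big\}\le Ch^{1+s}\rho^{D-1}.$$
Comparing the two bounds on $\Lambda$ as $h\to0$ gives
$$1+s+\frac{(1-\epsilon)(D-1)}2\le\frac{D+\ell}2.$$
Letting $\epsilon\to0$ yields $s\le(\ell-1)/2$. □

### A.5 Proof of Corollary 3.3

Write $\lambda B$ for the concentric dilate of $B$. We have $\int_Bq_\sigma\le1$. Since $x_*\in\operatorname{supp}\mu$, we also have $\liminf_{\sigma\to0}\int_{B/4}q_\sigma>0$.

Suppose that $\nabla\log q_\sigma$ stays bounded on $B$ along a sequence $\sigma\to0$. Then $q_\sigma$ is bounded in $C^1(B)$ along that sequence, and $\mu$ has a Lipschitz density on $B$. Theorem 3.1 gives $\ell\ge3$.

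Suppose instead that $\nabla^2\log q_\sigma$ stays bounded. Then $\log q_\sigma$ differs from an affine function by a function bounded in $C^2(B)$. The two mass bounds keep the coefficients of the affine function bounded. Thus $q_\sigma$ is bounded in $C^2(B)$, and $\mu$ has a density in $C^s(B)$ for all $s<2$. Hence $\ell\ge5$.

For part 3, we may assume $b<1$. The identity $q_{2\sigma}=q_\sigma*\mathcal N(0,3\sigma^2I)$ and the score bound give
$$q_{2\sigma}\ge(1-C\sigma^{1-b})\,q_\sigma\qquad\text{on }\tfrac34B.$$
Iterating shows that $q_\sigma$ is bounded on $\frac34B$ along dyadic $\sigma$. Consequently $|\nabla q_\sigma|\le C\sigma^{-b}$ there, and $|q_{2\sigma}-q_\sigma|\le C\sigma^{1-b}$ on $\frac12B$. The dyadic sequence therefore converges uniformly on $\frac12B$ to a $C^{1-b}$ density. Theorem 3.1 gives $1-b\le(\ell-1)/2$. □

## B PROOF OF THEOREM 3.2

**Constant fields.** This is Kaufman's averaging argument. We have $|\hat\mu(\omega)|^2=|\hat p_*(\omega)|^2e^{-\eta^2|P\omega|^2}$. For uniformly distributed $P$ and a unit vector $\theta$, $\mathbb P(|P\theta|\le r)\le Cr^k$. Therefore
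$$\mathbb E_P\|\mu\|_{H^s}^2\le C\int|\hat p_*(\omega)|^2\langle\omega\rangle^{2s-k}\,d\omega.$$
For $0<b<d$, the Riesz energy identity (Mattila, 2015, Chapter 3) gives
$$\int|\hat p_*(\omega)|^2|\omega|^{b-D}\,d\omega=c_b\iint|z-z'|^{-b}\,dp_*(z)\,dp_*(z')<\infty.$$
The expectation is thus finite when $2s-k<d-D$, that is, when $s<\ell/2$. Taking a sequence $s\uparrow\ell/2$ proves part 1.

**Deformations of a transverse field.** The law $\mu_a$ is that of $\Phi_a(Z,V)$, where
$$\Phi_a(z,v)=z+(I+A(z))v.$$
By transversality, there are $r_0>0$ and a ball $\mathcal P$ about $a=0$ such that, for $a\in\mathcal P$, the map $\Phi_a$ is a submersion on $\{|v|\le2r_0\}$, with uniform bounds. Fix a nonnegative $\varrho\in C_c^\infty(\mathcal P)$ that is positive near zero.

For $\zeta:\mathbb R^D\to[0,1]$, let $\mu_a^\zeta$ be the image under $\Phi_a$ of the law of $(Z,V)$ weighted by $\zeta(V)$. Let $b_\zeta$ be the supremum over $\mathcal V$ of $\zeta$ times the conditional density of $V$.

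**Lemma B.1.** *If $\zeta$ vanishes on $\{|v|\le r_0\}$ and $s<\ell/2$, then*
$$\int\|\mu_a^\zeta\|_{H^s}^2\,\varrho(a)\,da\le C_s\,\mathbb E\zeta(V)\,\{b_\zeta+\mathbb E\zeta(V)\}.$$

*Proof.* The phase $\langle\omega,\Phi_a(z,v)-\Phi_a(z',v')\rangle$ is affine in $a$. Its gradient has norm
$$|\omega|\big(|v-v'|^2+|z\otimes v-z'\otimes v'|^2\big)^{1/2}\ge|\omega|\,\mathsf d/3,\qquad\mathsf d=|v-v'|+|v|\,|z-z'|.$$
Let $(Z',V')$ be an independent copy of $(Z,V)$. The rapid decay of $\hat\varrho$ gives
$$\int|\hat\mu_a^\zeta(\omega)|^2\varrho(a)\,da\le C\,\mathbb E\big[\zeta(V)\zeta(V')(1+|\omega|\mathsf d)^{-k-d-1}\big].$$
Given $(Z,V)$ with $|V|\ge r_0$, the event $\mathsf d\le r$ confines $Z'$ to a ball of radius $r/r_0$ and $V'$ to a ball of radius $r$. Its probability, weighted by $\zeta(V')$, is at most $Cb_\zeta r^{k+d}$. The right side is therefore at most $Cb_\zeta\,\mathbb E\zeta(V)\,|\omega|^{-D-\ell}$.

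Integrate this bound against $\langle\omega\rangle^{2s}$ over $|\omega|\ge1$. For $|\omega|<1$, use $|\hat\mu_a^\zeta|\le\mathbb E\zeta(V)$. □

Now fix a smooth $\zeta$ that vanishes for $|v|\le r_0$ and equals one for $|v|\ge2r_0$. The measure $\mu_a^{1-\zeta}$ is the image of a smooth compactly supported density under a submersion, so its density is in $C_c^\infty$. Lemma B.1 handles $\mu_a^\zeta$, which proves part 2. □

## C PROOF OF THEOREM 3.4

### C.1 No extra directions

We use two facts from Evans & Gariepy (1992, Sections 2.4.3 and 5.6.3).

- (a) If $g\in L^1(\mathbb R^D)$, then $r^{2-D}\int_{B(x,r)}|g|\to0$ for $\mathcal H^{D-2}$-almost every $x$.
- (b) A compact set of zero $1$-capacity is $\mathcal H^{D-1}$-null. In particular, a compact set is $\mathcal H^{D-1}$-null if smooth functions that are bounded in $H^1$ on a neighborhood of it tend to infinity uniformly on it.

Let $\ell=0$, so that $\dim\mathcal V=D$, and suppose that $\sqrt q\in H^1$. Let $S$ be the critical set of $\Phi$. Its image $\Gamma=\Phi(S)$ is closed, because $\Phi$ is proper.

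**The critical values are few.** At $w\in S$, take a coordinate box with side $\sqrt r$ along a kernel vector of $d\Phi$ and all other sides $r$. It is mapped into a ball of radius $Cr$. Thus, locally uniformly in $w\in S$,
$$\mu(B(\Phi(w),r))\ge cr^{D-1/2}\qquad\text{for small }r. \tag{C.1}$$
Apply (a) to $|\nabla\sqrt q|^2$. At a point $x$ where its conclusion holds, Poincaré's inequality on dyadic balls gives $\mu(B(x,r))=O(r^D\log^2(1/r))$. This is incompatible with (C.1), so $\mathcal H^{D-2}(\Gamma)=0$.

It follows that almost every translate of a smooth path or disc misses $\Gamma$. The open set $\Omega=\mathbb R^D\setminus\Gamma$ is therefore connected and simply connected.

**Their preimage does not separate.** For $|\xi|\le1$, put
$$g_{\sigma,\xi}(w)=\log\{1+q_\sigma(\Phi(w)+\sigma\xi)\}.$$
On a bounded open set $U\subset\mathcal V$, the density of $(Z,V)$ is bounded below and $d\Phi$ is bounded. Hence
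$$\int_{|\xi|\le1}\|g_{\sigma,\xi}\|_{H^1(U)}^2\,d\xi\le C\int\big\{|\nabla\log q_\sigma|^2+\log^2(1+q_\sigma)\big\}q_\sigma\le C.$$
The last step uses $\mathcal I(q_\sigma)\le\mathcal I(\mu)$ and the Sobolev embedding for $\sqrt{q_\sigma}$. By (C.1), $g_{\sigma,\xi}\ge\frac12\log(1/\sigma)-C$ on $S\cap U$. Fact (b) then gives $\mathcal H^{D-1}(S)=0$.

Away from $S$, the map $\Phi$ is a local diffeomorphism. So the closed set $\Phi^{-1}(\Gamma)$ is $\mathcal H^{D-1}$-null, and its complement is dense and connected. The proper local diffeomorphism $\Phi:\Phi^{-1}(\Omega)\to\Omega$ is thus a connected covering of a simply connected space, and hence injective.

**A noise plane returns to the manifold.** Fix $z$. The map $z'\mapsto Q_T(z)(z'-z)$ from the closed manifold $\mathcal M$ to $\operatorname{ran}Q_T(z)\cong\mathbb R^d$ has degree zero modulo two. By transversality, $z$ is a regular zero. There is therefore another zero $z'$, and
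$$\Phi(z,z'-z)=\Phi(z',0).$$
Now $\Phi$ is a local diffeomorphism at $(z',0)$, and $\Phi^{-1}(\Omega)$ contains points arbitrarily close to $(z,z'-z)$. Some point of $\Omega$ thus has two preimages, a contradiction. □

### C.2 One or two extra directions

A critical point $w$ of $\Phi$ is a *fold* if the image of $d\Phi(w)$ is a hyperplane $\theta^\perp$ and the Hessian of $\langle\theta,\Phi\rangle$ is nondegenerate on $\ker d\Phi(w)$. We use the following standard facts (Golubitsky & Guillemin, 1973, Chapter III, §4). In suitable source and target coordinates near a fold,
$$\Phi(x',u)=(x',\ \pm u_1^2\pm\dots\pm u_{\ell+1}^2),\qquad x'\in\mathbb R^{D-1}. \tag{C.2}$$
The nearby critical points are folds, and they form a $(D-1)$-manifold that $\Phi$ embeds. On a fixed neighborhood, this description persists under small smooth changes of $\Phi$, with smooth dependence on parameters.

Call a fold *simple* if it is the only critical point in its fiber. Having a simple fold is an open condition on $\Sigma$. This follows from the persistence above and properness, after identifying the bundles of nearby fields by orthogonal projection.

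**A simple fold forces $\mathcal I(\mu)=\infty$.** Near its value, $\mu$ is the sum of a smooth density and the image under (C.2) of $b(x',u)\,dx'du$. Here $b$ is smooth and compactly supported, with $b(x',0)>0$ for small $x'$. Let $q_1$ be the density of this image.

If $\sqrt q\in H^1$, then for almost every small $x'$, the function $\sqrt{q(x',\cdot)}$ is in $H^1$ near zero. In one dimension the same then holds for its square. Since $q_1(x',\cdot)$ is compactly supported and smooth away from zero, it lies in $H^1(\mathbb R)$.

By stationary phase, however, the modulus of its Fourier transform is asymptotic to $c\,b(x',0)|\lambda|^{-(\ell+1)/2}$. This is incompatible with $H^1$ when $\ell\le2$.

**Simple folds are dense.** Lemma A.1(iii) gives a critical point $w=(z_*,v_*)$ and a unit vector $\theta$ orthogonal to the image of $d\Phi(w)$. Transversality gives $v_*\ne0$. For a small smooth $g:\mathcal M\to\mathbb R^D$, replace $A(z)$ in the definition of $\Sigma_a$ by $g(z)v_*^\top/|v_*|^2$. The resulting map is
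$$\Phi_g(z,v)=\Phi(z,v)+g(z)\frac{\langle v_*,v\rangle}{|v_*|^2}.$$

First choose $g$ with values in $\theta^\perp$ and $g(z_*)=0$. Modulo $\operatorname{ran}\Sigma(z_*)$, the differential at $w$ is a linear map from $T_{z_*}\mathcal M$ to $\theta^\perp/\operatorname{ran}\Sigma(z_*)$. The target has dimension $d-\ell-1$, so an arbitrarily small $dg(z_*)$ makes this map onto.

Next add $\epsilon|z-z_*|^2\theta$ to $g$. This leaves the differential at $w$ unchanged and adds $2\epsilon|dz|^2$ to the Hessian of $\langle\theta,\Phi_g\rangle$. The form $|dz|^2$ is positive definite on the kernel, because $d\Phi_g$ is injective along fibers. For all but finitely many $\epsilon$, the point $w$ is therefore a fold.

We may now assume that $\Phi$ itself has a fold at $w$, and it remains to produce a simple one. Since $(z,v)\mapsto(z,\Phi(z,v))$ is an embedding, there are neighborhoods $U$ of $z_*$ and $O$ of $\Phi(w)$ such that $\{z\in\overline U,\ \Phi\in\overline O\}$ lies in the fold neighborhood. By Sard's theorem, the critical values arising over $\mathcal M\setminus U$ form a null set $\Gamma'$.

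Perturb by $g=\epsilon\beta\theta$, where $\beta$ is smooth, supported in $U$, and equal to one at $z_*$. This leaves $\Gamma'$ unchanged. At $\Phi(w)$, the hypersurface of fold values moves with normal velocity
$$\langle\theta,\partial_\epsilon\Phi_g(w)\rangle=1.$$
As $\epsilon$ ranges over any small interval about zero, these hypersurfaces sweep out a neighborhood of $\Phi(w)$. Hence, for arbitrarily small $\epsilon$, some fold value close to $\Phi(w)$ lies outside $\Gamma'$. That fold is simple.

The complement of $\mathcal G_\ell$ thus contains an open dense set. □

### C.3 Three extra directions

For $\ell=3$, Theorem 3.2 supplies a square-integrable gradient. We also need a lower bound on the density.

Call $\Sigma$ *covering* if, for every unit vector $(x,x_0)\in\mathbb R^D\times\mathbb R$, the section
$$z\mapsto Q_T(z)(x-x_0z)$$
of $\operatorname{ran}Q_T$ has a zero at which its derivative is onto. By compactness of the unit sphere, this is an open condition.

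**Lemma C.1.** *If $1\le\ell<d$ and $\mathcal S_\ell\ne\emptyset$, then $\mathcal S_\ell$ contains a covering field of the form $\eta^2Q_N$.*

*Proof.* Start with a transverse plane field. After a small change in $C^0$, it is constant near each of two distinct points $z_1,z_2$.

Let $\mathcal O_i$ be the set of $k$-planes transverse to $T_{z_i}\mathcal M$. Its complement in the Grassmannian has codimension $\ell+1\ge2$, so $\mathcal O_i$ is connected. Every unit vector $b$ lies in some plane of $\mathcal O_i$: take one containing both $b$ and the normal space at $z_i$. The equation $Q_Tb=0$ cuts out a submanifold of the Grassmannian transversally, with codimension $D-k\le d$.

There is consequently a smooth map $\mathbb R^d\to\mathcal O_i$, equal to the original plane outside a ball, along which $Q_Tb$ has a zero with surjective derivative. The same map works for all unit vectors near $b$. Placing finitely many such maps on disjoint balls gives a single map $u\mapsto Q^i(u)$ that works for every unit vector.

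Insert $Q^i$ into the field at scale $r$, in a chart centered at $z_i$. Its image is compact in $\mathcal O_i$, so the new field is transverse for small $r$. In the rescaled coordinate $u$, the section in the definition of covering converges in $C^1$, as $r\to0$, to
$$Q_T^i(u)(x-x_0z_i).$$
Finally, $\max_i|x-x_0z_i|$ is bounded below on the unit sphere. By compactness, the field is covering for small $r$. □

Let $\lambda_-$ and $\lambda_+$ be the least and greatest nonzero eigenvalues of $\Sigma$ over $\mathcal M$. By the lemma, the covering fields with $\lambda_+<2\lambda_-$ form a nonempty open subset of $\mathcal S_3$. Fix one such field.

By compactness and the implicit function theorem, for all $x$ and all $\sigma\le1$,
$$\mathrm{vol}\{z:|Q_T(z)(x-z)|\le\sigma\}\ge c(\sigma/\langle x\rangle)^{D-k}.$$
On this set, the density of $\mathcal N(z,\Sigma(z)+\sigma^2I)$ at $x$ is at least $c\sigma^{k-D}e^{-(|x|+1)^2/2\lambda_-}$. This bounds $q_\sigma$ from below, uniformly in $\sigma$.

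Shrink $\mathcal P$ so that $\|A(z)\|\le\epsilon$ and the same argument applies uniformly to $\Sigma_a$. Letting $\sigma\to0$ gives
$$\mu_a(dx)\ge c\langle x\rangle^{-D}\exp\Big\{-\frac{(|x|+1)^2}{2(1-\epsilon)^2\lambda_-}\Big\}dx. \tag{C.3}$$

With $\zeta$ as in Appendix B, put $\zeta_j=\zeta\mathbf 1_{\{j\le|v|<j+1\}}$. For almost every $a$ with $\varrho(a)>0$, let $q_a$ and $q_{a,j}$ be the densities of $\mu_a$ and $\mu_a^{\zeta_j}$. Since $1<\ell/2$, Lemma B.1 gives
$$\int\|\nabla q_{a,j}\|_{L^2}^2\,\varrho(a)\,da\le Ce^{-j^2/\lambda_++Cj}.$$
The support of $q_{a,j}$ lies in $\{|x|\le(1+\epsilon)j+C\}$. By (C.3),
$$\iint\frac{|\nabla q_{a,j}|^2}{q_a}\,dx\,\varrho(a)\,da\le C\exp\Big\{-j^2\Big(\frac1{\lambda_+}-\frac{(1+\epsilon)^2}{2(1-\epsilon)^2\lambda_-}\Big)+Cj\Big\}.$$
For small $\epsilon$, the square roots of these bounds are summable in $j$. The remaining piece $\mu_a^{1-\zeta}$ is smooth and compactly supported, and $q_a$ is bounded below on its support. Minkowski's inequality gives $\int|\nabla q_a|^2/q_a<\infty$ for almost every small $a$. □

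### C.4 Four or more extra directions

Give $\mathcal V$ the metric induced from $\mathbb R^{2D}$. Let $\pi$ be the density of $(Z,V)$, and let $\varsigma_a$ be the least singular value of $d\Phi_a^\top$. For a unit vector $e\in\mathbb R^D$, put
$$U_\epsilon=d\Phi_a^\top(d\Phi_a\,d\Phi_a^\top+\epsilon I)^{-1}e.$$
For $\phi\in C_c^\infty(\mathbb R^D)$, the function $\phi\circ\Phi_a$ has compact support. Integration by parts on $\mathcal V$ gives
$$\mathbb E\langle\nabla\phi(\Phi_a),d\Phi_aU_\epsilon\rangle=-\mathbb E\big[\phi(\Phi_a)\,\pi^{-1}\operatorname{div}(\pi U_\epsilon)\big].$$
The first two derivatives of $\Phi_a$, and $\nabla\log\pi$, grow at most polynomially in $|v|$. Hence $|\pi^{-1}\operatorname{div}(\pi U_\epsilon)|\le C\langle v\rangle^C(1+\varsigma_a^{-2})$, uniformly in $\epsilon$.

Suppose that
$$\mathbb E\big[\langle V\rangle^{2C}\varsigma_a^{-4}\big]<\infty. \tag{C.4}$$
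Letting $\epsilon\to0$ then gives $|\int\partial_e\phi\,d\mu_a|\le C_a\|\phi\|_{L^2(\mu_a)}$ for all $\phi$ and $e$. This is equivalent to $\mathcal I(\mu_a)<\infty$. It remains to verify (C.4) for almost every $a\in\mathcal P$.

For $|v|\le r_0$, transversality bounds $\varsigma_a$ from below. For $|v|>r_0$, project $d\Phi_a$ onto $(\operatorname{ran}\Sigma_a(z))^\perp$. The result vanishes along fibers, so it defines a $(d-\ell)\times d$ matrix $\mathsf B$ acting on $T_z\mathcal M$. The block triangular form of $d\Phi_a$ gives
$$\|\mathsf B\|\le C\langle v\rangle,\qquad\varsigma_a^{-1}\le C\langle v\rangle^C\big(1+s_{\min}(\mathsf B)^{-1}\big).$$

Use $(A(z),A_1,\dots,A_D)$ as coordinates for $a$, a change that preserves volume. With $A(z)$ fixed, $\mathsf B$ is an affine function of $(A_1,\dots,A_D)$. Its linear part is the projection of $\xi\mapsto\sum_i\xi_iA_iv$, and this linear map onto the space of matrices has all singular values equal to $|v|\ge r_0$. The image of Lebesgue measure on $\mathcal P$ under $a\mapsto\mathsf B$ therefore has a uniformly bounded density.

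If $s_{\min}(\mathsf B)\le r$, some row lies within $\sqrt d\,r$ of the span of the other rows. That span has codimension at least $\ell+1$. Consequently
$$\mathrm{Leb}\{a\in\mathcal P:s_{\min}(\mathsf B)\le r\}\le C\langle v\rangle^Cr^{\ell+1}.$$
Since $\ell+1>4$, the integral $\int_{\mathcal P}\varsigma_a^{-4}\,da$ grows at most polynomially in $|v|$. Fubini's theorem and the Gaussian moments of $V$ give (C.4) for almost every $a\in\mathcal P$. □
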